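# MATRIX MULTIPLIERS COMMON TO ALL CRITICAL VARIATIONS IN OPTIMAL CONTROL PROBLEMS WITH CONTROL AND INTEGRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In second order optimality conditions the Lagrange multiplier must in general depend on the critical variation. This dependence is removed here by taking symmetric $N\times N$ matrices as the components of the multiplier. Such a multiplier defines one quadratic form on $N$ copies of the variational system. The test is that this form, after a correction of finite rank, has index less than $N$.

For polyhedral control constraints and finitely many integral constraints, the test is equivalent to quadratic growth, provided that the control is interior or Legendre conditions hold. Under the same proviso it is necessary, up to any tolerance $\epsilon>0$, at every normal local minimizer. A test of the same kind gives the exact global value of the relaxed problem with continuous data and compact state-control constraints.

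The proofs rest on an S-lemma for any finite number of quadratic forms on a Hilbert space. For fixed finite-dimensional data, $N=O(\log^4(1/\epsilon))$ suffices, and a multiple of $\log(1/\epsilon)$ can be necessary.

## 1. INTRODUCTION

Kazemi-Dehkordi and Shin [1], building on Warga [2], sought second order conditions in which one multiplier serves a whole set of critical variations. Their sets are restricted by conditions on the mixed second order terms of any two elements. Without such a restriction, the known conditions [3], [4], [5] let the multiplier depend on the variation, and examples show that they must [5]. One is then left with the maximum of a family of quadratic forms, to which the linear tests of Jacobi and Morse do not apply.

For two forms this difficulty is removed by Yuan's lemma and the S-lemma [6], [7]. For more forms it is removed under rank hypotheses [8], [9]. What should replace these lemmas in general is among the questions listed in [10]. Milyutin [11] and Arutyunov [12] showed that it is enough to use multipliers whose second variations have finite, and even bounded, index. The existence of such a multiplier is, however, far from sufficient for optimality. In finite dimensions there are criteria of other kinds, based on a spectral sequence [13] or on sums of squares of polynomials of higher degree [14], [15].

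Our aim is to obtain one multiplier and one quadratic form for the entire critical cone. We do this by letting the multiplier be matrix valued. The central result, Theorem 4.3, says that the maximum of finitely many quadratic forms on a Hilbert space is coercive exactly when some combination with positive $N\times N$ matrix coefficients, corrected by $2\times2$ minors, has index less than $N$. For interior controls, or under Legendre conditions, it yields a characterization of quadratic growth that needs no normality, uniqueness of multipliers, strict complementarity or rank hypothesis.

Several ingredients are borrowed.

- Correction by minors goes back to Terpstra [16].
- The passage from a separating functional to operators is the method of [14], [17].
- Representing inverses by square linear systems is standard in noncommutative algebra [18].
- We also use the Positivstellensatz [15], a rational approximation of Newman's type [19], and an argument of Milyutin [11].

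The step that we believe to be new uses a Clifford algebra to force commutativity with fewer linear relations than unknowns.

Section 2 states the problem and Section 3 fixes notation and assumptions. The results are in Section 4. Section 5 proves the theorem on quadratic forms, Section 6 contains the remaining proofs, and Section 7 records the limits of the results.

## 2. STATEMENT OF THE PROBLEM

Let $I:=[t_1,t_2]$ and $U\subseteq R^m$. Let

$$f:I\times R^n\times R^m\to R^n,\qquad \phi=(\phi_0,\dots,\phi_q):I\times R^n\times R^m\to R^{q+1}.$$

For a control $u\in L_\infty(I,R^m)$ with trajectory $x$, put $J_i(u):=\int_I\phi_i(t,x,u)\,dt$ and $J:=(J_0,\dots,J_q)$. The problem is to

$$\text{minimize } J_0(u)\tag{1}$$

subject to

$$\dot x=f(t,x,u),\quad u(t)\in U\ \text{ a.e.},\quad x(t_1)=x_1,\tag{2}$$

$$J_i(u)=0,\quad 1\le i\le p,\tag{3}$$

$$J_i(u)\le0,\quad p<i\le q.\tag{4}$$

Local minima are understood in the norm of $L_\infty$.

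## 3. NOTATION AND ASSUMPTIONS

Let $Z\neq\{0\}$ be a real Hilbert space. All quadratic forms and linear functionals are bounded, and $Q(v,w)$ is the symmetric bilinear form of $Q$. A form is *coercive* on a subspace if $Q(v)\ge c\|v\|^2$ there for some $c>0$.

The *index* $\operatorname{ind}Q$ is the least codimension of a closed subspace on which $Q$ is coercive. For a compact perturbation of a coercive form, this is the Morse index plus the nullity.

Write $V=(v_1,\dots,v_N)\in Z^N$, and $\xi\otimes v:=(\xi_1v,\dots,\xi_Nv)$ for $\xi\in R^N$. For a symmetric $N\times N$ matrix $S$, put

$$(S\otimes Q)(V):=\sum_{\alpha,\beta}S_{\alpha\beta}\,Q(v_\alpha,v_\beta).\tag{5}$$

Its value at $\xi\otimes v$ is $(\xi^TS\xi)Q(v)$. It is nonnegative if $S\succeq0$ and $Q\ge0$. A *minor* is a form

$$a(v_\alpha)b(v_\beta)-a(v_\beta)b(v_\alpha),\tag{6}$$

where $a,b$ are linear functionals on $Z$. Minors vanish at every $\xi\otimes v$.

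A system of $N-1$ homogeneous linear equations in $N$ unknowns has a nonzero solution. Hence, if a form $\mathbf Q$ on $Z^N$ has index less than $N$, there is $c>0$ such that

$$\text{for every } v\in Z \text{ some unit }\xi\in R^N\text{ satisfies }\ \mathbf Q(\xi\otimes v)\ge c\|v\|^2.\tag{7}$$

**Assumptions**

**A1.** The functions $f,\phi$ are measurable in $t$ and $C^2$ in $(x,u)$. On bounded sets, they and their first and second derivatives in $(x,u)$ are bounded, and are continuous in $(x,u)$ uniformly in $t$.

**A2.** $U$ is a closed convex polyhedron, and $(\bar x,\bar u)$ satisfies (2)–(4) with equality in (4). Inactive inequalities play no part in local questions and are omitted.

A bar denotes evaluation along $(\bar x,\bar u)$. For variations of the control, $\|\cdot\|$ is the $L_2$ norm. For $l\in R^{q+1}$ define

$$H^l:=l\cdot\phi+\lambda^l\cdot f,\qquad \dot\lambda^l=-\bar H^l_x,\qquad\lambda^l(t_2)=0.\tag{8}$$

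For $v\in L_2(I,R^m)$, let $\dot y=\bar f_xy+\bar f_uv$ and $y(t_1)=0$. The first two derivatives of $J$ at $\bar u$ are given by

$$l\cdot J'v=\int_I\bar H^l_uv\,dt,$$

$$l\cdot J''(v)=\Omega_l(v):=\int_I\big[\bar H^l_{xx}(y,y)+2\bar H^l_{xu}(y,v)+\bar H^l_{uu}(v,v)\big]dt.\tag{9}$$

Both are linear in $l$. Taylor's formula and Gronwall's inequality give the usual expansion

$$J(\bar u+v)=J(\bar u)+J'v+\tfrac12J''(v)+o(\|v\|^2)\quad\text{as }\|v\|_\infty\to0.\tag{10}$$

Let $U_t$ be the tangent cone of $U$ at $\bar u(t)$. The *multipliers* form the closed convex cone $\Lambda$ of all $l$ such that

$$l_0\ge0,\qquad l_i\ge0\ \ (i>p),\qquad \bar H^l_u(t)w\ge0\ \text{ for all }w\in U_t,\ \text{a.e.}\tag{11}$$

The control $\bar u$ is *normal* if $l_0>0$ for every nonzero $l\in\Lambda$.

**A3.** At least one of the following holds.

- (I) The values of $\bar u$ lie in a compact subset of the interior of $U$.
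- (L) Every $l\in\Lambda$ satisfies the Legendre condition $\bar H^l_{uu}(t)\succeq0$ a.e.

For example, (L) holds if $f,\phi_1,\dots,\phi_p$ are affine in $u$ and the other $\phi_i$ are convex in $u$.

Theorem 4.4 uses the following assumption in place of A1–A3.

**A4.** The constraint $u(t)\in U$ is replaced by $(t,x(t),u(t))\in\Gamma$. Here $\Gamma\subset I\times R^n\times R^m$ is compact and has a nonempty section for each $t$. The functions $f,\phi$ are continuous on $\Gamma$.

## 4. MAIN RESULTS

Let $\mathcal A$ consist of the following functionals on $L_2$:

- $\pm J_i'$ for $1\le i\le p$;
- $-J_i'$ for $i=0$ and $i>p$;
- $v\mapsto\int_I\nu\cdot v\,dt$, where $\nu\in L_2$ and $\nu(t)\cdot w\ge0$ for all $w\in U_t$, a.e.

The usual cone of critical variations is

$$C:=\{v\in L_2\mid a(v)\ge0\text{ for all }a\in\mathcal A\}.\tag{12}$$

A *matrix multiplier of order $N$* is a tuple $L=(L_0,\dots,L_q)$ of symmetric $N\times N$ matrices such that

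$$L[\xi]:=(\xi^TL_0\xi,\dots,\xi^TL_q\xi)\in\Lambda\quad\text{for all }\xi\in R^N.$$

Equivalently, (8) and (11) hold with symmetric matrices in place of the components of $l$ and $\lambda$, and with $\succeq$ in place of $\ge$.

Let $L^{\alpha\beta}\in R^{q+1}$ be the vector of $(\alpha,\beta)$ entries of $L$. The second variation of $L$ is

$$\Omega_L(V):=\sum_{\alpha,\beta}\Omega_{L^{\alpha\beta}}(v_\alpha,v_\beta),\qquad\text{so that}\quad\Omega_L(\xi\otimes v)=\Omega_{L[\xi]}(v).\tag{13}$$

A *correction* is a finite sum $K$ of minors and of forms

$$-a(w)b(w),\qquad w=\sum_\alpha\eta_\alpha v_\alpha,\quad\eta\in R^N,\quad a,b\in\mathcal A.\tag{14}$$

It has finite rank, and $K(\xi\otimes v)\le0$ for $v\in C$.

Finally, put

$$\sigma(z):=\max\{z_0,|z_1|,\dots,|z_p|,z_{p+1},\dots,z_q\}.$$

As in [4], *quadratic growth* means that for some $c>0$

$$\sigma\big(J(u)-J(\bar u)\big)\ge c\|u-\bar u\|^2\tag{15}$$

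for all $U$-valued $u$ near $\bar u$ in $L_\infty$. It implies that $\bar u$ is a strict local minimizer.

**Theorem 4.1.** Assume A1–A3. If (I) fails, assume also that $\bar H^l_{uu}(t)$ is uniformly positive definite for at least one $l\in\Lambda$. Then quadratic growth holds if and only if there are a matrix multiplier $L$ of some order $N$ and a correction $K$ such that

$$\operatorname{ind}(\Omega_L+K)<N.\tag{16}$$

The "if" part needs only A1 and A2.

**Theorem 4.2.** Assume A1–A3, and let $\bar u$ be normal. If $\bar u$ is a local minimizer, then for every $\epsilon>0$ there are a matrix multiplier $L$ of some order $N$, with $L_0$ the identity, and a correction $K$ such that

$$\operatorname{ind}\big(\Omega_L+K+\epsilon\|\cdot\|^2\big)<N.\tag{17}$$

Conversely, if such $L,K$ exist for every $\epsilon>0$, then each $v\in C$ has a multiplier $l$ with $l_0=1$ and $\Omega_l(v)\ge0$.

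**Remark 4.1.** Neither $L$ nor $K$ depends on the variation. Once the functionals in $K$ are written as additional states, $\Omega_L+K$ is the cost of an unconstrained linear-quadratic problem. Thus (16) is a condition of Morse type on a single accessory problem.

A scalar multiplier for a given $v$ is recovered as $L[\xi]$ by solving the linear equations behind (7). For $N=1$ the minors vanish, and (16) is a classical sufficient condition with one multiplier.

Both theorems follow from a result on quadratic forms $Q_1,\dots,Q_r$ on an arbitrary real Hilbert space $Z$. A *certificate of order $N$* for these forms consists of positive definite $N\times N$ matrices $S_j$ and a finite sum $K$ of minors such that

$$\operatorname{ind}\Big(\sum_jS_j\otimes Q_j+K\Big)<N.$$

Semidefinite $S_j$ would serve equally well, since coercivity survives small perturbations.

**Theorem 4.3.**

(a) A certificate exists if and only if, for some $c>0$,

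$$\max_jQ_j(v)\ge c\|v\|^2\quad\text{for all }v\in Z.\tag{18}$$

(b) If (18) holds and $|Q_j(v)|\le\|v\|^2$ for all $j$ and $v$, then the order can be bounded in terms of $r$ and $c$ alone.

(c) Let $\dim Z<\infty$ and $\max_jQ_j\ge0$ on $Z$. For $0<\epsilon\le1/2$, the forms $Q_j+\epsilon\|\cdot\|^2$ have a certificate of order at most $M\log^4(1/\epsilon)$, where $M$ depends only on the $Q_j$.

We next turn to global optimality under A4. A *relaxed process* is a Lipschitz arc $x$ with $x(t_1)=x_1$, together with a measurable family of probability measures on the sets $\{u\mid(t,x(t),u)\in\Gamma\}$. It must satisfy the differential equation, (3) and (4), with $f$ and $\phi$ replaced by their averages. Let $J^*$ be the infimum of the cost over relaxed processes, with $J^*=+\infty$ if there are none.

A *minorant of order $N$* is a pair $(L,\Phi)$ with the following properties.

- $L_0,\dots,L_q$ are symmetric $N\times N$ matrices, with $L_i\succeq0$ for $i=0$ and $i>p$.
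- $\Phi(t,x,y)$ is a symmetric $N\times N$ matrix polynomial of degree at most two in $(x,y)$, with bounded measurable coefficients. Each $\xi^T\Phi\xi$ is convex in $y$.
- On $\Gamma$,

$$\Phi\big(t,x,f(t,x,u)\big)\preceq\sum_i\phi_i(t,x,u)L_i.\tag{19}$$

Let $Z$ be the space of pairs $(\tau,x)$, with $\tau\in R$, $x$ absolutely continuous, $\dot x\in L_2$ and $x(t_1)=\tau x_1$. Its squared norm is $\tau^2+\|\dot x\|^2$. For a real $\omega$, let $Q^{\alpha\beta}$ be the quadratic form on $Z$ determined by

$$Q^{\alpha\beta}\big((1,x)\big)=\int_I\Phi_{\alpha\beta}(t,x,\dot x)\,dt-\omega(L_0)_{\alpha\beta}.$$

Put $\mathbf Q_\omega(V):=\sum_{\alpha,\beta} Q^{\alpha\beta}(v_\alpha,v_\beta)$.

**Theorem 4.4.** Under A4, $\omega<J^*$ if and only if there are a minorant of some order $N$ and a finite sum $K$ of minors with $\operatorname{ind}(\mathbf Q_\omega+K)<N$.

**Remark 4.2.** The set $\Gamma$ may describe state and mixed constraints, and no constraint qualification is assumed. Exact duality is also known in terms of Hamilton–Jacobi subsolutions [20]. There the dual variable is a general function of the state. Here it is quadratic, and the matrix order grows instead.

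**Remark 4.3.** Forms $Q_1,\dots,Q_r$ on $R^d$ give the following problem on $[0,1]$, with unconstrained control $(u,w)\in R^d\times R$:

$$\text{minimize}\int_0^1w\,dt,\qquad\dot x=u,\quad x(0)=0,\qquad\int_0^1\big(Q_j(x,u)-w\big)dt\le0.\tag{20}$$

The zero control is normal, and it is optimal exactly when $\max_jQ_j\ge0$. The multipliers are the $l\ge0$ with $l_0=\sum_{j\ge1}l_j$, and $\Omega_l(v)=\sum_{j\ge1}l_jQ_j(y(1))$.

For example, let $e_1,e_2,e_3\in R^2$ be the unit vectors at angles $0,\pi/3,2\pi/3$. Put $Q_j(x)=(e_j\cdot x)^2-\kappa|x|^2$ with $1/2<\kappa<3/4$. Every convex combination has negative trace, so there is no common scalar multiplier.

Now take $L_j=\frac23e_je_j^T$, whose sum is the identity. For a symmetric $2\times2$ matrix $V$,

$$\sum_j(L_j\otimes Q_j)(V)-\tfrac12\det V=\big(\tfrac34-\kappa\big)|V|^2.$$

Symmetric matrices have codimension one, so this is a certificate of order two.

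The last result shows that neither the minors nor the tolerance can be dropped.

**Proposition 4.5.**

(a) If $Q_1,\dots,Q_r$ have a certificate with $K=0$, then some convex combination of them is coercive.

(b) For problem (20) with the forms $x_2x_3$, $x_3x_1$, $x_1x_2$, condition (17) with $L_0$ the identity requires $N\ge c_0\log(1/\epsilon)$ for all small $\epsilon$. Here $c_0>0$ is an absolute constant.

## 5. FINITE FAMILIES OF QUADRATIC FORMS

This section proves Theorem 4.3, starting with part (c). Until that part is proved, $Z=R^d$, $\epsilon$ is fixed, and

$$Q_j(x)=\sum_{a,b}Q^j_{ab}x_ax_b,\qquad Q^j_{ab}=Q^j_{ba}.$$

A *scheme of order $N$* consists of the space $E=R^N$, whose vectors we call *symbols*, and at most $N-1$ tuples $(e^1,\dots,e^d)\in E^d$, which we call *relations*.

A *model* of the scheme is a family of linear maps $X_1,\dots,X_d$, not all zero, from $E$ to a Euclidean space $F$, such that

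$$\sum_aX_ae^a=0\quad\text{for every relation},\tag{21}$$

$$\langle X_ae,X_be'\rangle=\langle X_be,X_ae'\rangle\quad\text{for all }a,b,e,e',\tag{22}$$

$$\sum_{a,b}(Q^j_{ab}+\epsilon\delta_{ab})\langle X_ae,X_be\rangle\le0\quad\text{for all }j,e.\tag{23}$$

**Lemma 5.1.** If a scheme of order $N$ has no model, then the forms $Q_j+\epsilon|\cdot|^2$ have a certificate of order $N$.

**Proof.** Regard $V\in Z^N$ as an $N\times d$ matrix. Let $P$ be the subspace on which $\sum_{\alpha,a}e^a_\alpha V_{\alpha a}=0$ for every relation. Its codimension is less than $N$.

Consider the forms

$$\mathbf Q=\sum_jS_j\otimes(Q_j+\epsilon|\cdot|^2)+K,$$

where $S_j\succeq0$ and $K$ is a sum of minors. Their restrictions to $P$ form a convex cone. If it contains a positive definite form, we are done.

Otherwise, separate it from the open cone of positive definite forms. The separating functional is positive semidefinite. So there are $V^1,\dots,V^k\in P$, not all zero, with $\sum_i\mathbf Q(V^i)\le0$ for all these $\mathbf Q$. Put

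$$X_ae:=\Big(\sum_\alpha e_\alpha V^i_{\alpha a}\Big)_{i=1}^k.$$

Then (21) holds because $V^i\in P$. Testing with a minor and its negative gives (22). Testing with $S_j=ee^T$ gives (23). This is a model, a contradiction. ∎

We now attach operators to a model. Give $E$ the semidefinite product $\sum_a\langle X_ae,X_ae'\rangle$. Let $W\ne\{0\}$ be the quotient by its null space, and let $[e]$ be the class of $e$. The $X_a$ descend to $W$. Define operators on $W$ by

$$T_{ab}:=X_a^*X_b,\qquad G_j:=-\sum_{a,b}Q^j_{ab}T_{ab}.$$

By the definition of the product, (22) and (23),

$$T_{ab}=T_{ba}=T_{ab}^*,\qquad\sum_aT_{aa}=1,\qquad\|T_{ab}\|\le1,\qquad\epsilon\le G_j\le M_0,\tag{24}$$

where $M_0:=1+\max_j\sum_{a,b}|Q^j_{ab}|$.

Call $w\in W$ *good* if $T_{hc}T_{ab}w$ is symmetric in all four indices. In particular, any two of the $T_{ab}$ commute on a good vector.

Let $\mathrm{Cl}$ be the real Clifford algebra with generators $\gamma_1,\dots,\gamma_d$ and relations $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}$. Its $s=2^d$ ordered monomials $\gamma_A$, $A\subseteq\{1,\dots,d\}$, form a basis, which we declare orthonormal. Left multiplication by $\gamma_a$ is an orthogonal involution, hence self-adjoint. Put

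$$D:=\sum_aX_a\otimes\gamma_a:\ W\otimes\mathrm{Cl}\to F\otimes\mathrm{Cl}.$$

By (24), $D$ is an isometry:

$$D^*D=\sum_{a,b}T_{ab}\otimes\gamma_a\gamma_b=1.\tag{25}$$

**Lemma 5.2.** Let $e$ be a symbol of a scheme. Each of the following can be achieved by adjoining at most $s+ds^2$ basis symbols and equally many relations.

(i) The vector $[e]$ is good, and there are specified symbols with classes $T_{ab}[e]$.

(ii) For given $j$ and $t>0$, there is a specified symbol with class $(G_j+t)^{-1}[e]$.

These assertions hold in every model of the enlarged scheme or of any further enlargement. If $[e]=0$, the classes of all the new symbols vanish.

**Proof.** (i) For each $b$, adjoin $s$ symbols $e_{b,A}$ and impose

$$D\Big(\sum_A[e_{b,A}]\otimes\gamma_A\Big)=X_b[e]\otimes1.\tag{26}$$

The $s$ components of this equation have the form (21), with symbols that do not depend on the model. Applying $D^*$ gives

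$$\sum_A[e_{b,A}]\otimes\gamma_A=\sum_aT_{ab}[e]\otimes\gamma_a.$$

Thus $[e_{b,\{a\}}]=T_{ab}[e]$, and the other new classes are zero.

Substitute this back into (26) and compare the coefficients of $\gamma_c\gamma_a$ for $c<a$. We obtain

$$X_cT_{ab}[e]=X_aT_{cb}[e].$$

Applying $X_h^*$ shows that $T_{hc}T_{ab}[e]$ is symmetric in $c,a$. By (24) it is also symmetric in $h,c$ and in $a,b$. These transpositions generate all permutations, so $[e]$ is good.

(ii) Adjoin $s$ symbols $e_A$ and apply (i) to each. Linear combinations of the resulting symbols have the classes $G_j[e_A]$. We may therefore impose the $s$ relations

$$D\Big(\sum_A(G_j+t)[e_A]\otimes\gamma_A-[e]\otimes1\Big)=0.$$

Now $D$ is injective and $G_j+t$ is invertible. Hence $[e_\emptyset]=(G_j+t)^{-1}[e]$, and $[e_A]=0$ for $A\neq\emptyset$.

The last assertion follows from these formulas. ∎

The next lemma is a form of Newman's approximation [19]. The proof by the trapezoidal rule is due to Stenger.

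**Lemma 5.3.** For $0<\delta\le1/3$ there is a function

$$\rho(g)=c_0+\sum_{i=1}^k\frac{c_i}{g+t_i},\qquad t_i>0,\qquad k\le2\log^2(1/\delta)+1,$$

such that $\rho(g)-\sqrt g=O(\delta)$ uniformly on $(0,M_0]$. The implied constant depends only on $M_0$.

**Proof.** For $g=e^{2\tau_0}$, the function

$$F_g(\tau):=\frac2\pi\,\frac{ge^\tau}{g+e^{2\tau}}=\frac{\sqrt g}{\pi}\operatorname{sech}(\tau-\tau_0)$$

has integral $\sqrt g$. Let $h=1/\log(1/\delta)$. The Fourier transform of $\operatorname{sech}$ at frequency $\zeta$ is $\pi\operatorname{sech}(\pi\zeta/2)$, so Poisson summation gives

$$h\sum_{i\in\mathbb Z}F_g(ih)=\sqrt g\,\big(1+O(e^{-\pi^2/h})\big).$$

Since $F_g(\tau)\le M_0e^{-|\tau|}$, the terms with $|ih|>1/h$ contribute $O(\delta)$. The remaining sum has the required form. ∎

**Proof of Theorem 4.3(c).** Take commuting indeterminates $\tau_{ab}=\tau_{ba}$ and put $g_j:=-\sum_{a,b} Q^j_{ab}\tau_{ab}$. Let $z_1,z_2,\dots$ be the finitely many polynomials

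$$\sum_a\tau_{aa}-1,\qquad\tau_{hc}\tau_{ab}-\tau_{ha}\tau_{cb}.$$

Their common real zeros are the matrices $xx^T$ with $|x|=1$. By hypothesis, the $g_j$ are not all positive at any of these points.

The Krivine–Stengle Positivstellensatz [15, Theorem 4.4.2] says that when a polynomial system $z_i=0$, $g_j>0$ has no real solution, there is an identity

$$(g_1\cdots g_r)^{2\mu}+\sum_\nu h_\nu^2\prod_{j\in B_\nu}g_j=\sum_ip_iz_i.\tag{27}$$

Here $\mu\ge0$ is an integer, the sums are finite, $h_\nu$ and $p_i$ are real polynomials, and $B_\nu\subseteq\{1,\dots,r\}$.

Fix such an identity. Fix also a bound $\Delta$ on the degrees of all the products in it, counting each displayed factor $g_j$ as having degree two. These choices do not depend on $\epsilon$. The constants implied below depend only on them and on the $Q_j$.

*Construction of the scheme.* Take $\rho$ from Lemma 5.3, with $\delta$ to be chosen. In any model put $Y_j:=\rho(G_j)$. This operator is self-adjoint, and (24) gives

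$$\|Y_j^2-G_j\|=O(\delta).\tag{28}$$

Call the $rk$ operators $(G_j+t_i)^{-1}$ *resolvents*.

Start with one symbol $e_0$ and no relations. For each word of length at most $\Delta$ in the letters $T_{ab},Y_j$, use Lemma 5.2 to obtain a symbol whose class $w$ is that word applied to $[e_0]$. Then use the lemma to make

$$w,\qquad Rw,\qquad R'Rw$$

good for all resolvents $R,R'$.

The number of words is fixed, and each needs $O(k^2)$ applications of the lemma. The result is a scheme with $N=O(k^2)$ basis symbols and $N-1$ relations.

Suppose that this scheme has a model. Then $w_0:=[e_0]\ne0$, since otherwise $W=\{0\}$ by Lemma 5.2. Rescale so that $\|w_0\|=1$.

*Commutativity.* Let $R=(G_j+t)^{-1}$ and $R'=(G_{j'}+t')^{-1}$ be resolvents. Their commutators satisfy

$$[R,T_{ab}]=R\,[T_{ab},G_j]\,R,\qquad[R,R']=RR'\,[G_j,G_{j'}]\,R'R.$$

Both vanish on each vector $w$ above, because $Rw$ and $R'Rw$ are good. Hence any two of the letters $T_{ab},Y_j$ commute on each such $w$.

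It follows that a word of length at most $\Delta$, applied to $w_0$, does not depend on the order of its letters. So $p(T,Y)w_0$ is well defined for every commutative polynomial $p$ of degree at most $\Delta$. Since the letters are self-adjoint,

$$\langle w_0,(pp')(T,Y)w_0\rangle=\langle p(T,Y)w_0,\,p'(T,Y)w_0\rangle\quad\text{if }\deg p+\deg p'\le\Delta.$$

*The contradiction.* Since $w_0$ is good and $\sum_a T_{aa}=1$, we have $z_i(T)w_0=0$. Put $w_\nu:=h_\nu(T)w_0$, so that $\|w_\nu\|=O(1)$. Evaluating (27) gives

$$\|G_1^\mu\cdots G_r^\mu w_0\|^2+\sum_\nu\Big\langle w_\nu,\prod_{j\in B_\nu}G_j\,w_\nu\Big\rangle=0.$$

The first term is at least $\epsilon^{2\mu r}$, by (24). By (28), each other term differs by $O(\delta)$ from

$$\Big\langle w_\nu,\prod_{j\in B_\nu}Y_j^2\,w_\nu\Big\rangle=\Big\|\prod_{j\in B_\nu}Y_j\,w_\nu\Big\|^2\ge0.$$

Therefore $\epsilon^{2\mu r}\le M_1\delta$, where $M_1\ge1$ is independent of $\epsilon$, $\delta$ and the model.

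For $\delta=\epsilon^{2\mu r}/(3M_1)$ there is thus no model. Lemma 5.1 gives a certificate of order $O(k^2)=O(\log^4(1/\epsilon))$. ∎

**Proof of Theorem 4.3(a).** Given a certificate, (7) supplies $c>0$ and, for each $v$, a unit $\xi$ with

$$\sum_j(\xi^TS_j\xi)Q_j(v)\ge c\|v\|^2.$$

This implies (18) with the constant $c/\sum_j\|S_j\|$.

Conversely, assume (18). Put $\tilde Q_j:=Q_j-c\|\cdot\|^2$ and $\tilde Q:=(\tilde Q_1,\dots,\tilde Q_r)$.

*Step 1.* This step is Milyutin's argument [11]. Let $\mathcal W\subseteq R^r$ be the set of limits of $\tilde Q(w_k)$ along weakly null sequences $w_k$. It is a cone. It is also convex: given two such sequences, pass to a subsequence of the second so that the mixed terms tend to zero, and add them.

For fixed $v$ we have $\tilde Q(v+w_k)-\tilde Q(w_k)\to\tilde Q(v)$. Hence $\tilde Q(v)+\mathcal W$ misses the open negative orthant. Separation gives a probability vector $\theta$ with

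$$\theta\cdot\tilde Q(v)\ge0,\qquad\theta\cdot z\ge0\ \text{ for all }z\in\mathcal W.$$

Let $\Theta$ be the compact set of probability vectors with the second property.

*Step 2.* Put $\eta:=c/4$. Choose a finite net $\{\theta^i\}$ in $\Theta$ so fine that the forms

$$A_i:=\theta^i\cdot\tilde Q+\eta\|\cdot\|^2$$

satisfy $\max_iA_i\ge0$. Identify forms with self-adjoint operators, and let $A_i^\pm$ be the positive and negative parts. Each $A_i^-$ has finite rank. Otherwise an orthonormal sequence in its range would contradict $\theta^i\in\Theta$.

For an orthogonal projection $\Pi$ of finite rank, put

$$A_i^\Pi(v):=\|\Pi(A_i^+)^{1/2}v\|^2-A_i^-(v).$$

These forms have finite rank and increase pointwise to $A_i$ as $\Pi$ increases. The weakly open sets $\{\max_iA_i^\Pi>-\eta\}$ therefore form a directed cover of the weakly compact unit ball. One of them contains the ball. For that $\Pi$,

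$$\max_iA_i^\Pi(v)+\eta\|v\|^2\ge0\quad\text{for all }v.$$

*Step 3.* Let $\pi$ be the orthogonal projection on a nonzero finite-dimensional subspace $Z_0$ such that $A_i^\Pi=A_i^\Pi\circ\pi$ for all $i$. By part (c), the forms $q_i:=A_i^\Pi+2\eta\|\cdot\|^2$ on $Z_0$ have a certificate $(S_i,K)$. Let $P\subseteq Z_0^N$ be its subspace of coercivity.

We have

$$\sum_j\theta^i_jQ_j(v)=A_i(v)+3\eta\|v\|^2\ge q_i(\pi v)+\eta\|v\|^2.$$

Hence, whenever $\pi V\in P$,

$$\sum_j\Big(\Big(\sum_i\theta^i_jS_i\Big)\otimes Q_j\Big)(V)+K(\pi V)\ \ge\ \eta\Big(\Big(\sum_iS_i\Big)\otimes\|\cdot\|^2\Big)(V).$$

The right side is coercive, and the condition $\pi V\in P$ has codimension less than $N$. This gives a certificate for the $Q_j$. ∎

**Proof of Theorem 4.3(b).** Suppose that there are families $Q_j^{(k)}$ on spaces $Z_k$, with fixed $r$ and $c$, whose least orders tend to infinity. Fix a free ultrafilter. The bounded sequences $(v_k)$, taken modulo those with $\lim\|v_k\|=0$ along the ultrafilter, form a Hilbert space $Z$. The forms $Q_j(v):=\lim Q_j^{(k)}(v_k)$ satisfy (18).

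The proof of (a) did not use separability, so these forms have a certificate, of order $N$ say. Add to its form a large multiple of the squared distance to the subspace of coercivity. We obtain functionals $b_1,\dots,b_{N-1}$ and $c'>0$ with

$$\sum_jS_j\otimes Q_j+K+\sum_ib_i^2\ge c'\|\cdot\|^2\quad\text{on }Z^N.$$

Represent the finitely many functionals occurring here by bounded sequences of vectors. This defines a form of the same type on each $Z_k^N$.

For all $k$ in some set of the ultrafilter, this form is at least $\frac12c'\|\cdot\|^2$. Otherwise unit vectors violating that bound would define a violating vector in $Z^N$. Thus infinitely many of the families have a certificate of order $N$, a contradiction. ∎

## 6. COMPLETION OF PROOFS

We first recall the conditions in which the multiplier depends on the variation. They are known (see [1], [3], [4], [5]), and we include a proof for the present assumptions.

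Write $\sigma(z)=\max_{l\in B}l\cdot z$. Here $B$ is the convex hull of the coordinate vectors of $R^{q+1}$ and the negatives of those numbered $1,\dots,p$. It contains every $l\in\Lambda$ with $\sum_i|l_i|=1$.

**Lemma 6.1.** Assume A1 and A2, and let $v\in C$.

(i) If (15) holds, then $\Omega_l(v)\ge2c\|v\|^2$ for some $l\in\Lambda\cap B$.

(ii) If $\bar u$ is a local minimizer, then $\Omega_l(v)\ge0$ for some nonzero $l\in\Lambda$.

**Proof.** Let $\mathcal R$ be the convex cone of $w\in L_\infty$ such that $\bar u+\epsilon w$ is $U$-valued for small $\epsilon>0$. The last condition in (11) is equivalent to $l\cdot J'w\ge0$ on $\mathcal R$.

We first show that $C\cap\mathcal R$ is dense in $C$. Since $U$ is a polyhedron, the sets

$$I_k:=\{t\mid|v(t)|\le k,\ \bar u(t)+v(t)/k\in U\}$$

increase to a set of full measure. The subspaces

$$\{J'(\chi v)\mid\chi\in L_\infty(I,R),\ \chi=0\text{ off }I_k\}\subseteq R^{q+1}$$

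are constant from some $k_0$ on, and then contain $J'v$. So there are $\chi_k$, supported in $I_{k_0}$ and tending uniformly to zero, with

$$J'\big((1_{I_k}+\chi_k)v\big)=J'v.$$

For large $k$ these variations lie in $C\cap\mathcal R$, and they converge to $v$. By compactness of the normalized multipliers, we may therefore assume $v\in C\cap\mathcal R$.

(i) Apply (10) and (15) to $\bar u+\epsilon v+\epsilon^2w$, where $w\in\mathcal R$. Since $\sigma$ is sublinear and $\sigma(J'v)\le0$, we get

$$\sigma\big(\tfrac12J''(v)+J'w\big)\ge c\|v\|^2.$$

By the minimax theorem, one $l\in B$ satisfies $\frac12\Omega_l(v)+l\cdot J'w\ge c\|v\|^2$ for all $w\in\mathcal R$. Since $\mathcal R$ is a cone, (i) follows.

(ii) Let $\mathcal P$ be the set of $k\in R^{q+1}$ with $k_1=\dots=k_p=0$ and all other components positive. Consider the convex set

$$\big\{\tfrac12\theta J''(v)+J'w+k\ \big|\ \theta\ge0,\ w\in\mathcal R,\ k\in\mathcal P\big\}.$$

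If $0$ is not in its interior, separation gives the required $l$.

Otherwise the set contains a simplex with $0$ in its interior. Choose $(\theta,w,k)$ for each vertex and extend affinely over the simplex. Following [2], put $u:=\bar u+\epsilon\sqrt\theta\,v+\epsilon^2w$. By (10), the continuous map

$$\epsilon^{-2}\big(J(u)-J(\bar u)-\epsilon\sqrt\theta\,J'v\big)+k$$

tends uniformly to the identity on the simplex. By Brouwer's theorem it has a zero for small $\epsilon$. At that zero $J(u)-J(\bar u)\in-\mathcal P$, which contradicts minimality. ∎

**Lemma 6.2.** Assume A1–A3. Let $\mathcal L\subseteq\Lambda$ be nonempty and compact, let $\epsilon\ge0$, and put $Q_l:=\Omega_l+\epsilon\|\cdot\|^2$. Suppose that

$$\max_{l\in\mathcal L}Q_l(v)\ge c\|v\|^2\quad\text{on }C,\qquad c>0.$$

If (I) fails, suppose also that $\bar H^{l^*}_{uu}+\epsilon$ is uniformly positive definite for some $l^*\in\mathcal L$.

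Then some finite family of the forms $Q_l$ ($l\in\mathcal L$) and $-ab$ ($a,b\in\mathcal A$) satisfies (18) on all of $L_2$, with some positive constant.

**Proof.** The set of all these forms is separable in norm. If the conclusion fails, there are therefore unit vectors $v_k$ with $\limsup Q(v_k)\le0$ for every form $Q$ in the set.

Pass to a subsequence with weak limit $v$. Then $a(v)b(v)\ge0$ for all $a,b\in\mathcal A$. So $v\in C$ or $-v\in C$, and after a change of sign we have $v\in C$.

Under (I), the set $\mathcal A$ is finite. The projection of $v_k-v$ on its span tends to zero. Subtracting this projection from $v_k$ gives an element of $C$. Hence $\max_{l\in\mathcal L}Q_l(v_k)\ge c-o(1)$. Since $\mathcal L$ is compact, this contradicts the choice of $v_k$.

If (I) fails, then (L) holds. The map $v\mapsto y$ is compact, so each $Q_l$ is weakly lower semicontinuous by (9). Thus $Q_l(v)\le0$ for all $l\in\mathcal L$, and $v=0$. But then the corresponding $y_k$ tend uniformly to zero, so $\liminf Q_{l^*}(v_k)>0$. This is again a contradiction. ∎

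**Proof of Theorem 4.1.** Assume (15). By Lemma 6.1(i), Lemma 6.2 applies with $\mathcal L=\Lambda\cap B$ and $\epsilon=0$. Theorem 4.3(a) gives a certificate for the resulting finite family.

Let $S_j$ be the coefficients of the forms $\Omega_{l^j}$, and put

$$L_i:=\sum_jl^j_iS_j.\tag{29}$$

Then $L[\xi]=\sum_j(\xi^TS_j\xi)l^j\in\Lambda$, and $\Omega_L=\sum_jS_j\otimes\Omega_{l^j}$. Each remaining term $S\otimes(-ab)$ is a sum of forms (14), as one sees by writing $S$ as a sum of matrices $\eta\eta^T$. This proves (16).

Conversely, assume (16) and suppose that (15) fails. Then there are $U$-valued $u_k\to\bar u$ in $L_\infty$ with

$$\delta_k:=\|u_k-\bar u\|>0,\qquad\sigma\big(J(u_k)-J(\bar u)\big)\le\delta_k^2/k.$$

We may assume that $v_k:=(u_k-\bar u)/\delta_k$ converges weakly to some $v$. We have $v_k(t)\in U_t$, and (10) gives $\sigma(J'v_k)\le O(\delta_k)$. Hence $v\in C$.

For $l\in\Lambda$ we have $l\cdot J'v_k\ge0$. So (10) also gives $\Omega_l(v_k)\le o(1)$, uniformly on bounded subsets of $\Lambda$.

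By (7) and (13), there are $c>0$ and unit vectors $\xi_k$ with

$$c\le\Omega_{L[\xi_k]}(v_k)+K(\xi_k\otimes v_k).$$

Pass to a subsequence with $\xi_k\to\xi$. Since $K$ has finite rank, the last term tends to $K(\xi\otimes v)\le0$. This is a contradiction. ∎

**Proof of Theorem 4.2.** By normality, $\mathcal L:=\{l\in\Lambda\mid l_0=1\}$ is compact. If $\bar u$ is a local minimizer, Lemma 6.1(ii) shows that $\mathcal L$ is nonempty and that Lemma 6.2 applies with $c=\epsilon$. We may include at least one form $Q_l$ in the finite family.

Apply Theorem 4.3(a) and define $L$ by (29). Then $L_0=\sum_jS_j$ is positive definite, and

$$\operatorname{ind}\big(\Omega_L+K+\epsilon L_0\otimes\|\cdot\|^2\big)<N.$$

Substituting $L_0^{-1/2}V$ for $V$ replaces each $L_i$ by $L_0^{-1/2}L_iL_0^{-1/2}$. It preserves the index and the class of corrections. This proves (17).

Conversely, (17) and (7) give $\max_{l\in\mathcal L}\Omega_l(v)\ge-\epsilon\|v\|^2$ on $C$. Let $\epsilon\to0$. ∎

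**Proof of Theorem 4.4.** Suppose that the index condition holds, and take any relaxed process, with integrals $J_i$. Apply (7) to $(1,x)$ and put $l:=L[\xi]$. Jensen's inequality and (19) give

$$c\le\int_I\xi^T\Phi(t,x,\dot x)\xi\,dt-\omega l_0\le l\cdot J-\omega l_0\le l_0(J_0-\omega).$$

Hence $L_0\ne0$ and $J_0\ge\omega+c/\|L_0\|$. The constant does not depend on the process, so $J^*>\omega$.

Conversely, let $\omega<J^*$. We first construct, for each $(1,\hat x)\in Z$, a minorant of order one whose form is positive at $(1,\hat x)$.

Let $\mathcal M$ be the set of nonnegative measures on $\Gamma$ whose marginal on $I$ is Lebesgue measure. It is nonempty, convex and weak* compact. Consider triples $(l,\lambda,\kappa)$, where $l$ has the signs in (11), $\lambda:I\to R^n$ is continuous, and $\kappa\ge0$. For $\mu\in\mathcal M$, put

$$\Xi:=\int_\Gamma\big[l\cdot\phi+\lambda(t)\cdot f+\kappa|x-\hat x(t)|^2\big]d\mu-\int_I\lambda\cdot\dot{\hat x}\,dt-\omega l_0.$$

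For each $\mu$, some triple makes $\Xi$ positive. Otherwise $\mu$ would be concentrated on $x=\hat x(t)$ and would disintegrate into a relaxed process of cost at most $\omega$. By the minimax theorem, one triple has $\min_{\mathcal M}\Xi>0$.

For this triple, let $h(t)$ be the minimum of the bracket over the section of $\Gamma$ at $t$. Define

$$\Phi(t,x,y):=h(t)-\lambda(t)\cdot y-\kappa|x-\hat x(t)|^2.$$

Then $(l,\Phi)$ is a minorant. By measurable selection, its form has the value $\min_{\mathcal M}\Xi>0$ at $(1,\hat x)$. Since $\Phi$ is affine in $y$, this form is weakly continuous on bounded sets.

Another minorant is $l=0$, $\Phi=|y|^2-\max_\Gamma|f|^2$. Call its form $Q_0$. The set of points $(1,x)$ at which $Q_0\le0$ is weakly compact. So finitely many of the preceding forms, say $Q_1,\dots,Q_r$, have positive maximum at each of its points.

The family $Q_0,\dots,Q_r$ satisfies (18). If not, take unit vectors $v_k$ with $\limsup Q_j(v_k)\le0$ for all $j$ and with weak limit $v=(\tau,x)$. The inequality for $Q_0$ forces $\tau\neq0$. Then $Q_j(v/\tau)\le0$ for all $j$, a contradiction.

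Theorem 4.3(a) now gives matrices $S_j$ and a sum $K$ of minors. If $(l^j,\Phi_j)$ is the minorant of $Q_j$, then (29) and $\Phi:=\sum_j\Phi_jS_j$ define the required minorant. ∎

**Proof of Proposition 4.5.** (a) Suppose that no convex combination is coercive. By the minimax theorem, for each $\eta>0$ there are $v_1,\dots,v_d$ with

$$\sum_a\|v_a\|^2=1,\qquad\sum_aQ_j(v_a)\le\eta\quad\text{for all }j.$$

Let $\mathrm{Cl}$ have $d$ generators and dimension $s$. The direct sum of $s$ copies of $\sum_jS_j\otimes Q_j$ is a form on $\mathrm{Cl}\otimes R^N\otimes Z$. It is coercive on a subspace of codimension at most $s(N-1)$, with a constant independent of $s$.

By the Clifford relations, the map

$$\zeta\mapsto\sum_a(\gamma_a\otimes1)\zeta\otimes v_a$$

is an isometry on the $sN$-dimensional space $\mathrm{Cl}\otimes R^N$. By the same relations, the value of the direct sum at the image of $\zeta$ is

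$$\sum_j\langle\zeta,(1\otimes S_j)\zeta\rangle\sum_aQ_j(v_a)\le\eta\,|\zeta|^2\sum_j\|S_j\|.$$

The image meets the subspace of coercivity in a nonzero vector. For small $\eta$ this is impossible.

(b) These three forms are a standard example in real algebra [21]. Their product is a square, so their maximum is nonnegative.

Constant variations $(x,0)$ are critical in (20). For them, the equations behind (7) have coefficients linear in $x$. By Cramer's rule these equations have a nonzero homogeneous polynomial solution $\xi(x)$ of degree less than $N$.

The polynomials $p_j:=\xi^TL_j\xi$ are nonnegative, not all zero, and of degree less than $2N$. By (17),

$$\sum_jp_j(x)\big(Q_j(x)+\epsilon|x|^2\big)\ge0.\tag{30}$$

Put $x=(a,b,1)$. For every complex $z$,

$$\int_0^\infty\Big|\log\Big|\frac{a-z}{a+z}\Big|\Big|\frac{da}a\le\int_0^\infty\log\Big|\frac{a+1}{a-1}\Big|\frac{da}a=\frac{\pi^2}2.$$

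Factor each nonzero $p_j$ in the variable $a$. It follows that

$$\big|\log p_j(a,\pm b,1)-\log p_j(-a,\pm b,1)\big|$$

has mean $O(N/\log(1/\epsilon))$ over $[\epsilon^{1/3},1]^2$ with respect to $da\,db/(ab)$. The same holds for a change of sign of $b$.

Suppose that $N/\log(1/\epsilon)$ is smaller than a suitable absolute constant. Then there is $(a,b)$ in this square such that each nonzero $p_j$ is positive at the four points $(\pm a,\pm b,1)$ and varies among them by a factor of at most $1.1$.

At these points $|Q_j|\ge\epsilon^{2/3}$, so $\epsilon|x|^2\le|Q_j|/10$ for small $\epsilon$. Let $w_j$ be the value of $p_jQ_j$ at $(a,b,1)$. For each $j$, one of the four points makes $Q_j$ positive and the other two forms negative. There (30) gives

$$1.21\,w_j\ge\frac{0.9}{1.1}\sum_{i\ne j}w_i.$$

Summing over $j$ yields $1.21\ge18/11$, which is false. ∎

## 7. CONCLUSION

A multiplier common to all critical variations is available once its components may be matrices and positivity of the second variation is replaced by the bound $\operatorname{ind}<N$ for a corrected form. Under the assumptions of Theorem 4.1 this condition characterizes quadratic growth. Under A4 a condition of the same type determines the global relaxed value.

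These are existence results, and we give no efficient method for finding $L$ and $K$. The bound in Theorem 4.3(b) is not explicit, and the polylogarithmic bound is proved only in finite dimensions. The necessity statements do not cover active control constraints when some multiplier violates the Legendre condition.
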